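# The Neighborhood Radius of the 2-WL Graph Convolution Is an Optimal Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-WL graph convolution makes the 2-dimensional Weisfeiler-Leman (WL) test affordable on sparse graphs by keeping only the vertex pairs at distance at most $r$. We ask whether a network that selects its own pairs or tuples can reach the same discriminative power more cheaply, and show that in the worst case it cannot. For each fixed $r$, every permutation-equivariant tuple network that matches the convolution on graphs with $n$ vertices and maximum degree $d$ needs $\Omega(nd^r)$ features and $\Omega(nd^{2r})$ work in some layer. These are the costs of the convolution itself, and the bounds hold for networks of any order, depth and width. The same method shows that deciding connectivity of 4-regular graphs takes $\Omega(n^2/\log n)$ features, and that matching $k$-WL on graphs of maximum degree 3 takes $\Omega((n/\log n)^k)$.

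## 1 Introduction

Many graphs encountered in machine learning are sparse. Graph neural networks (GNNs) that aggregate vertex neighborhoods process them with a linear number of features, but their discriminative power (DP) is bounded by that of 1-WL [10, 17]. Higher-order GNNs overcome this bound by attaching features to pairs or tuples of vertices. Doing so for all tuples forfeits the benefit of sparsity, so practical architectures keep only some of them.

Damke, Melnikov and Hüllermeier [5] keep the pairs at distance at most $r$, the *neighborhood radius*. On graphs of maximum degree $d$, a layer of their 2-WL-GNN stores $O(nd^r)$ features and takes time $O(nd^{2r})$. Zhou et al. [20] study the same restriction for ordered pairs and prove that its DP grows strictly with $r$. Other architectures restrict the aggregation to adjacent vertices [11], or keep the tuples or sets that induce few connected components [12, 19]. In all these cases the selection rule is fixed in advance, and the known limitations are proved for that particular rule.

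A fixed rule can be very wasteful. To tell a cycle of length $n$ from two cycles of length $n/2$, the convolution needs a radius of about $n/6$ and hence $\Theta(n^2)$ features. A network that runs a breadth-first search from every vertex, and remembers only the last two distance shells, needs $O(n)$ features per layer. This suggests the following question. *Can a network that decides for itself which tuples to keep match the 2-WL convolution, or even the full 2-WL test, at a lower cost on graphs of bounded degree?*

We answer this question in the negative. Our model lets a network choose tuples of any length, in every layer, by arbitrary functions of what it has computed so far. We charge only for the features and messages it actually produces. Nevertheless, there are regular graphs on which the 2-WL convolution is within a factor of 12 of the smallest possible number of features. For fixed $r$, its worst-case running time is optimal up to a constant factor as well. For the full $k$-WL test, no selection saves more than a polylogarithmic factor, even on graphs of maximum degree 3.

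The proofs use the principle that a symmetric computation pays for whole orbits, which comes from choiceless computation [3] and symmetric circuits [2, 7]. Circuit bounds count the gates needed for all inputs of a given size, whereas we count the features that are active on one sparse input. We also use the graphs of Cai, Fürer and Immerman [4] and their analysis by a cops-and-robber game [6]. The new step is to inflate these graphs, at bounded degree, so that every tuple that could reveal their difference has a large orbit. The inflation generalizes the graphs of Praeger and Xu [14]. For arbitrary algorithms, time bounds of the form $n^{\Omega(k)}$ for $k$-WL equivalence are known under the exponential time hypothesis [13]. Our bounds are restricted to equivariant networks, but they are unconditional and give the exact exponent.

Section 2 defines the convolution and the cost model. Section 3 develops the lower bound method. Section 4, the main part of the paper, applies it to the neighborhood radius. Section 5 treats the full WL test, and Section 6 concludes.

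## 2 Preliminaries

Graphs $G=(V_G,E_G)$ are finite, simple and undirected, and carry no features unless stated otherwise. We write $B_r(v)$ for the set of vertices at distance at most $r$ from $v$, $\{\!\{\cdot\}\!\}$ for a multiset, and $[m]=\{1,\dots,m\}$. The number of homomorphisms from $F$ to $G$ is $\hom(F,G)$. By $k$-WL we mean the Folklore test, as in [5].

**Proposition 2.1** ([8, 9]). *If $F$ has treewidth at most $k$ and $\hom(F,G)\ne\hom(F,H)$, then $k$-WL distinguishes $G$ and $H$.*

### 2.1 The 2-WL Graph Convolution

**Definition 2.2** ([5]). A *2-WL-GNN with radius $r$* keeps a row vector $Z[uv]$ for every unordered pair at distance at most $r$, including the loops $u=v$. The initial vector is $(1,0)$ for loops, $(0,1)$ for edges and $(0,0)$ otherwise. A layer computes

$$Z'[uv]=\sigma\Big(Z[uv]W_{\mathrm L}+\sum_{w\in B_r(u)\cap B_r(v)}\big(Z[uv]W_{\mathrm F}\big)\odot\sigma_\Gamma\big((Z[uw]+Z[wv])W_\Gamma\big)\Big),$$

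where $W_{\mathrm L},W_{\mathrm F},W_\Gamma$ are weight matrices, $\sigma,\sigma_\Gamma$ are activation functions, and $\odot$ is the element-wise product. The output is obtained by pooling the final vectors.

We need only one fact about the DP of these networks. For a graph with adjacency matrix $A$, let

$$\Delta_{r,p}(G)=\sum_{u,v,w\in V_G}\big(A^r(u,v)\,A^r(v,w)\,A^r(w,u)\big)^p .$$

This is the homomorphism count of a triangle in which every side is replaced by $p$ parallel paths of length $r$.

**Proposition 2.3.** *If $|V_G|=|V_H|$ and $\Delta_{r,p}(G)\neq\Delta_{r,p}(H)$, then some 2-WL-GNN with radius $r$, logistic activations and mean pooling distinguishes $G$ and $H$.*

The proof is given in Appendix A.

### 2.2 Tuple Networks

**Definition 2.4.** A *tuple network of order $K$* assigns a feature $Z[s]$ to each vertex tuple $s$ of length $0,\dots,K$. Features are arbitrary objects, and the special value $\mathtt{nil}$ means that nothing is stored. Initially all features are $\mathtt{nil}$.

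The *view* of a tuple $u=(u_1,\dots,u_p)$ with $p\le K+1$ consists of $p$, the equalities and adjacencies among its entries, and the features $Z[(u_{i_1},\dots,u_{i_l})]$ for all index sequences of length $0\le l\le K$. A layer is given by two arbitrary functions $\mu$ and $h$ and computes

$$M[s,w]=\mu(\operatorname{view}(s,w)),\qquad Z'[s]=h\big(\operatorname{view}(s),\{\!\{M[s,w]\mid w\in V_G,\ M[s,w]\neq\mathtt{nil}\}\!\}\big).$$

We call $M[s,w]$ a *message*. The output is the feature of the empty tuple after the last layer.

**Definition 2.5.** The *memory* of a network on $G$ is the largest number of non-$\mathtt{nil}$ features produced by one layer. Its *work* on $G$ is the largest total number of non-$\mathtt{nil}$ features and messages produced by one layer.

Message passing networks, also with global readout or full attention, have this form. So do $k$-WL networks and their local and set-based variants. The cost model favors the network: the size of a feature is not charged, nor is the effort of deciding that a value is $\mathtt{nil}$. In all our lower bounds, the order, the depth and the layer functions may depend on the pair of graphs to be distinguished.

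**Proposition 2.6.** *Every 2-WL-GNN with radius $r$ is computed by a tuple network of order 2 with memory at most $nb$ and work at most $2nb^2$, where $b=\max_v|B_r(v)|$. For maximum degree $d\ge2$ we have $b\le2d^r$.*

*Proof.* The first layer stores the initial vectors of loops and edges. In each of the next $r-1$ layers, $w$ sends a message to $(u,v)$ if $(u,w)$ has a feature and $wv$ is an edge. A pair without a feature that receives a message stores $(0,0)$. Now exactly the pairs at distance at most $r$ have features.

A convolution layer sends a message from $w$ to $(u,v)$ only if all three pairs have features. Two final layers pool the pair features, first to the vertices and then to the empty tuple. No layer produces more than $nb$ features or $nb^2$ messages. Finally, $b\le 1+d+\dots+d^r\le 2d^r$. ∎

**Lemma 2.7.** *If $Z[s]\neq\mathtt{nil}$ in some layer, the memory on $G$ is at least the size of the orbit of $s$ under $\operatorname{Aut}(G)$. If $M[s,w]\ne\mathtt{nil}$, the work is at least the size of the orbit of $(s,w)$.*

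*Proof.* By induction on the layers, automorphisms preserve views, messages and features. ∎

## 3 Limitations of Sparse Tuple Networks

We now construct pairs of graphs that differ by a single parity. Each vertex additionally carries a word, which can be changed by automorphisms. Vertices that lie far apart carry independent words, so a tuple that is spread out has a large orbit.

**Definition 3.1.** A *windowed graph* is a connected graph $X$ with at least two vertices in which every vertex $x$ has a finite set $S_x$ of *coordinates*, its *window*. For $Q\subseteq V_X$ let $S(Q)=\bigcup_{x\in Q}S_x$, and let $E(x)$ be the set of edges at $x$.

Fix integers $q\ge2$, $c\ge1$ and a vertex $x_0\in V_X$. The *inflated pair* $G,H$ has vertices

$$(x,\xi,a,i),\qquad x\in V_X,\quad \xi\in\mathbb F_2^{E(x)},\quad a\in\mathbb Z_q^{S_x},\quad i\in\mathbb Z_c .$$

The entries of $\xi$ must sum to $0$, except that in $H$ they must sum to $1$ when $x=x_0$. Two vertices $(x,\xi,a,i)$ and $(y,\xi',a',i')$ are adjacent if $xy\in E_X$, $\xi_{xy}=\xi'_{xy}$, the words $a$ and $a'$ agree on $S_x\cap S_y$, and $i=i'$.

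The vertices with first component $x$ form the *fiber* over $x$. For a tuple $s$, we write $\pi(s)\subseteq V_X$ for the set of first components of its entries. In both graphs, the fiber over $x$ has $c\,2^{\deg x-1}q^{|S_x|}$ vertices. If $xy\in E_X$, each of them has at most

$$2^{\max(\deg y-2,\,0)}\,q^{|S_y\setminus S_x|}\tag{1}$$

neighbors over $y$.

The next lemma adapts the counting argument of Roberson [15].

**Lemma 3.2.** $\hom(X,G)>\hom(X,H)$.

*Proof.* Group the homomorphisms by the map $\psi$ that remains when the $\xi$-components are deleted. For a fixed $\psi$ that respects the other adjacency conditions, the admissible $\xi$-components are the solutions of a linear system over $\mathbb F_2$. The systems for $G$ and $H$ have the same left-hand sides, and the one for $G$ is homogeneous. Hence $H$ never has more solutions than $G$.

Now take $\psi(x)=(x,0,0)$. The system for $G$ has the zero solution. A solution for $H$ would assign a bit to every edge of $X$ so that the sum is odd at $x_0$ and even at all other vertices. This is impossible, since every edge occurs in two of these sums. ∎

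**Lemma 3.3.** *In both $G$ and $H$, the orbit of a nonempty tuple $s$ has size at least $c\,q^{|S(\pi(s))|}$.*

*Proof.* For $g\in\mathbb Z_q^{S(V_X)}$ and $i_0\in\mathbb Z_c$, the *translation* $(x,\xi,a,i)\mapsto(x,\xi,a+g|_{S_x},i+i_0)$ is an automorphism. The image of $s$ determines $i_0$ and the restriction of $g$ to $S(\pi(s))$. ∎

By Lemmas 2.7 and 3.3, a cheap network can only use tuples that cover few coordinates. The following definition describes where the parity difference can be hidden from such tuples.

**Definition 3.4.** A *refuge* in $X$ consists of a family of subsets of $V_X$, called *light*, and a nonempty set $\beta(Q)\subseteq V_X$ for each light $Q$. The family contains $\emptyset$ and is closed under subsets, and we require:

- **(R1)** $\beta(Q)$ lies within one connected component of $X-Q$.
- **(R2)** $\beta(Q')\subseteq\beta(Q)$ whenever $Q\subseteq Q'$ are light.

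A set $P\subseteq V_X$ is *safe* if some vertex $z\notin P$, called a *witness*, lies in $\beta(Q)$ for all light $Q\subseteq P$. A tuple $s$ is light or safe if $\pi(s)$ is.

**Theorem 3.5.** *Fix a refuge in $X$. Suppose that a tuple network satisfies the following conditions in every layer, on both $G$ and $H$:*

1. *Only light tuples have non-$\mathtt{nil}$ features.*
2. *If $s$ is light and $M[s,w]\neq\mathtt{nil}$, then $(s,w)$ is safe.*

*Then the network has the same output on $G$ and $H$.*

*Proof.* For $\varphi\in\mathbb F_2^{E_X}$, let $\partial\varphi(x)=\sum_{e\in E(x)}\varphi_e$. We say that $\varphi$ has *defect* $z$ if $\partial\varphi=\mathbf 1_{x_0}+\mathbf 1_z$. Every vertex $z$ is the defect of some $\varphi$, namely the indicator of a path from $x_0$ to $z$. Put

$$\theta_\varphi(x,\xi,a,i)=(x,\xi+\varphi|_{E(x)},a,i).$$

If $\varphi$ has defect $z$, then $\theta_\varphi$ is a fiber-preserving isomorphism between the graphs obtained from $G$ and $H$ by deleting the fiber over $z$.

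We show by induction on the layers that

$$Z_G[s]=Z_H[\theta_\varphi s]\quad\text{for all light } s \text{ and all }\varphi\text{ with defect in }\beta(\pi(s)).\tag{2}$$

Initially both sides are $\mathtt{nil}$. Assume that (2) holds before some layer.

First, let $u$ be a safe tuple in $G$, and let the defect of $\varphi$ be a witness for $\pi(u)$. Then $u$ and $\theta_\varphi u$ have the same view. Equalities and adjacencies are preserved by $\theta_\varphi$. The features of light subtuples agree by (2), and those of all other subtuples are $\mathtt{nil}$ by condition 1.

Now let $s$ be light, let $Q=\pi(s)$, and let $\varphi$ have defect $z\in\beta(Q)$. By (R1) and (R2), $z$ is a witness for $Q$, so $s$ and $\theta_\varphi s$ have the same view. We compare the messages they receive from the fiber over a vertex $x$.

If $Q\cup\{x\}$ is not safe, all these messages are $\mathtt{nil}$ in both graphs by condition 2. Otherwise, choose a witness $z_x$ for $Q\cup\{x\}$. It lies in $\beta(Q)$, so by (R1) there is a path from $z$ to $z_x$ in $X-Q$. Adding the indicator of this path to $\varphi$ gives a vector $\varphi_x$ with defect $z_x$. No edge of the path is incident to $Q$, so $\theta_{\varphi_x}s=\theta_\varphi s$. Since $z_x\neq x$, the map $\theta_{\varphi_x}$ is a bijection between the two fibers over $x$. For every $w$ over $x$, the tuples $(s,w)$ and $(\theta_\varphi s,\theta_{\varphi_x}w)$ have the same view and thus produce the same message.

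The multisets of messages therefore agree, and (2) holds after the layer. Applying (2) to the empty tuple proves the theorem. ∎

## 4 The Optimality of the Neighborhood Radius

We now compare the costs in Proposition 2.6 with those of arbitrary tuple networks, first for memory and then for work.

### 4.1 Memory

For the memory bound, it suffices to inflate the two-cycle example from the introduction.

**Theorem 4.1.** *For all $q\ge2$ and $r,c\ge1$, there are $2q$-regular vertex-transitive graphs $G$ and $H$ with $n=6rcq^r$ vertices such that*

- **(a)** *a 2-WL-GNN with radius $r$ distinguishes them with memory at most $12\,nq^r$;*
- **(b)** *every tuple network that distinguishes them has memory at least $nq^r$ on $G$ or on $H$.*

*Proof.* Let $X$ be the cycle on $\mathbb Z_{3r}$ with windows $S_x=\{x,\dots,x+r-1\}$, and let $G,H$ be the inflated pair. Without the components $a$ and $i$, the construction gives two cycles of length $3r$ for $G$ and one cycle of length $6r$ for $H$.

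Let $\mathrm{PX}(L)$ be the Praeger–Xu graph on $\mathbb Z_L\times\mathbb Z_q^r$ in which $(p,a_1\dots a_r)$ is adjacent to $(p+1,a_2\dots a_{r+1})$ for every letter $a_{r+1}$. Then $G$ consists of $2c$ copies of $\mathrm{PX}(3r)$, and $H$ consists of $c$ copies of $\mathrm{PX}(6r)$. These copies are $2q$-regular. They are connected, because $r$ forward steps lead from any word to any word. Translations, rotations of $p$ and permutations of the copies together act transitively on the vertices of each graph.

*(a)* We have $\hom(X,\cdot)=\Delta_{r,1}$, so a 2-WL-GNN distinguishes the graphs by Lemma 3.2 and Proposition 2.3. By Proposition 2.6, it remains to show that $|B_r(v)|\le12q^r$.

A walk of length at most $r$ from $(p,a)$ moves through an interval of positions $[p-\alpha,p+\alpha']$ and ends at some position $p+\delta$. Its length is at least $2(\alpha+\alpha')-|\delta|$. All but $\alpha+\alpha'$ letters of the final word are inherited from $a$, at places determined by $\alpha,\alpha',\delta$.

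Put $j=r-|\delta|$. Then $\alpha+\alpha'\le r-\lceil j/2\rceil$. For an upper bound on the number of endpoints, we may enlarge the interval until equality holds. This leaves $\lfloor j/2\rfloor+1$ choices of $(\alpha,\alpha')$ for each $\delta$. Hence

$$|B_r(v)|\le2\sum_{j\ge0}\big(\lfloor j/2\rfloor+1\big)q^{r-\lceil j/2\rceil}\le2q^r\Big(1+\sum_{l\ge1}\frac{2l+1}{2^l}\Big)=12q^r .$$

*(b)* Call $Q$ light if $|S(Q)|<2r$. If a tuple $s$ is not light, the translations that fix its first entry already give it at least $q^{2r-r}$ images. By vertex-transitivity, its orbit has size at least $nq^r$. A network with smaller memory on both graphs therefore satisfies condition 1 of Theorem 3.5.

If $Q$ is light and nonempty, its windows intersect pairwise, so $S(Q)$ is an arc with fewer than $2r$ elements. The subarc $I(Q)$ from the first to the last element of $Q$ has at most $r-1$ edges. Put $I(\emptyset)=\emptyset$ and $\beta(Q)=V_X\setminus I(Q)$. This satisfies (R1) and (R2).

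It remains to check that $P=Q\cup\{x\}$ is safe for every light $Q$ and every $x$. The elements of $P$ cut the cycle into gaps. At least $2r+1$ edges lie outside $I(Q)$, and they belong to at most two gaps. Some gap therefore has at least $r+1$ edges. Let $z$ be an interior vertex of this gap. For a nonempty light $Q'\subseteq P$, the arc $I(Q')$ begins and ends in $P$ and has at most $r-1$ edges, so it does not contain $z$. Thus $z$ is a witness.

Condition 2 follows, and by Theorem 3.5 the network does not distinguish $G$ and $H$. ∎

In particular, suppose an architecture stores at most $Cn$ features per layer on 4-regular graphs. Then it fails on a pair that the convolution with the constant radius $\lfloor\log_2C\rfloor+1$ distinguishes.

At the other end of the scale, the theorem gives nearly quadratic bounds for basic graph properties.

**Corollary 4.2.** *For infinitely many $n$, every tuple network that decides connectivity of 4-regular graphs with $n$ vertices has worst-case memory at least $n^2/(6\log_2n)$. For each $\varepsilon>0$, deciding connectivity of graphs with $O(n^{1+\varepsilon})$ edges requires memory $\Omega(n^2)$. Up to constant factors, the two bounds also hold for deciding whether a graph with $O(n)$, respectively $O(n^{1+\varepsilon})$, edges has a cut vertex.*

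*Proof.* For $c=1$, the graph $H$ is connected and $G$ is not, and $nq^r=n^2/(6r)$. For the first bound, take $q=2$ and let $r$ grow. For the second, fix $r\ge1/\varepsilon$ and let $q$ grow.

Now add to each graph a vertex $v^*$ adjacent to all others. The extension of $G$ has a cut vertex, and that of $H$ has none. A network on the extensions can be simulated on the original graphs. We store at $s$ the features of all tuples that become $s$ when their entries $v^*$ are deleted, or $\mathtt{nil}$ if all of these are $\mathtt{nil}$. The messages from $v^*$ can be computed from the view of $s$. This simulation does not increase the memory. ∎

Zhang et al. [18] ask whether equivariant GNNs can decide biconnectivity in time $o(n^2)$. For tuple networks, Corollary 4.2 shows that they cannot, even on graphs with $O(n^{1+\varepsilon})$ edges.

### 4.2 Work

On a cycle, a network can hold one vertex and move a second one along. To force it to handle three independent vertices at once, we make such sliding ineffective.

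**Definition 4.3.** Let $Y$ be a connected graph. A windowed graph $X$ is an *$m$-expansion* of $Y$ if $V_Y\subseteq V_X$ and the following conditions hold:

- Every $z\in V_Y$ has the window $S_z=\{z\}\times[m]$.
- For every edge $zz'$ of $Y$ and all $j,j'\in[m]$, there is a path from $z$ to $z'$ in $X$ on which every window contains $(z,j)$ or $(z',j')$.

Two paths per edge suffice. For $0\le l\le m$, let

$$\begin{aligned}U_l&=\{(z',j)\mid j\le l\}\cup\{(z,j)\mid j>l\},\\ U'_l&=\{(z,j)\mid j\le m-l\}\cup\{(z',j)\mid j>m-l\},\end{aligned}\tag{3}$$

where $j$ ranges over $[m]$. Both sequences lead from $S_z$ to $S_{z'}$ by exchanging one coordinate at a time, but in opposite orders. If $j\ge j'$, then $U_l$ contains $(z,j)$ for $l<j$ and $(z',j')$ for $l\ge j$. Symmetrically, if $j\le j'$, every $U'_l$ contains one of the two coordinates.

**Lemma 4.4.** *Let $Y$ have treewidth at least $k\ge2$, and let $X$ be an $m$-expansion of $Y$ whose windows have size at most $m+1$. Every tuple network that distinguishes the inflated pair has work at least $c\,q^{(k+1)m}$ on one of the two graphs, and memory at least $c\,q^{km-1}$ on one of them.*

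*Proof.* By the theorem of Seymour and Thomas [16], $Y$ has a *haven* of order $k+1$. This is a map $\beta_Y$ that assigns to each set $C$ of at most $k$ vertices a component of $Y-C$, such that $\beta_Y(C')\subseteq\beta_Y(C)$ whenever $C\subseteq C'$.

Call $Q\subseteq V_X$ *small* if $|S(Q)|<(k+1)m$. For small $Q$, the set

$$C(Q)=\{z\in V_Y\mid S_z\subseteq S(Q)\}$$

has at most $k$ elements. Put $\beta(Q)=\beta_Y(C(Q))$. This set is nonempty and satisfies (R2). It is disjoint from $Q$, since $Q\cap V_Y\subseteq C(Q)$.

Let $z,z'\in\beta(Q)$ be adjacent in $Y$. Then there are coordinates $(z,j)$ and $(z',j')$ outside $S(Q)$, and the corresponding path from Definition 4.3 avoids $Q$. As $\beta(Q)$ is connected in $Y$, (R1) follows.

We thus obtain a refuge for any subset-closed family of small sets that contains $\emptyset$. Every small set $P$ is safe in it, with any element of $\beta(P)$ as a witness.

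For the work bound, let all small sets be light. If the work is below $c\,q^{(k+1)m}$ on both graphs, Lemmas 2.7 and 3.3 show that every non-$\mathtt{nil}$ feature and message lies over a small set. Theorem 3.5 applies.

For the memory bound, let $Q$ be light if $|S(Q)|<km-1$. If the memory is below $c\,q^{km-1}$ on both graphs, condition 1 holds. Adding one vertex to a light set adds at most $m+1$ coordinates and gives a small set. Hence condition 2 holds as well. ∎

**Theorem 4.5.** *For all $q\ge2$ and $r,c\ge1$, there are graphs $G$ and $H$ of maximum degree at most $8q$ with $n\ge cq^r$ vertices that a 2-WL-GNN with radius $r$ distinguishes. Every tuple network that distinguishes them has work at least*

$$\frac{nq^{2r}}{12(r+1)}$$

*on $G$ or on $H$.*

*Proof.* Let $Y$ be a triangle and $m=r$. Replace every edge by two paths of length $r$ with the windows (3). If $r=1$, the two paths coincide and we keep a single edge. The result $X$ is an $r$-expansion of $Y$.

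The count $\hom(X,\cdot)$ is $\Delta_{r,2}$ for $r\ge2$ and $\Delta_{1,1}$ for $r=1$. By Lemma 3.2 and Proposition 2.3, a 2-WL-GNN distinguishes the inflated pair.

For $r\ge2$, the graph $X$ has three vertices of degree 4 and $6(r-1)$ vertices of degree 2. Hence $n=12(r+1)cq^r$. By (1), the vertices over the former have degree at most $4q$, and those over the latter have degree at most $8q$. For $r=1$, we have $n=6cq$ and degree $2q$.

Lemma 4.4 with $k=2$ gives work at least $cq^{3r}\ge nq^{2r}/(12(r+1))$. ∎

**Corollary 4.6.** *Fix $r$ and let $d\ge16$. Consider any family of tuple networks that distinguishes every pair of graphs of maximum degree at most $d$ that a 2-WL-GNN with radius $r$ distinguishes. Its worst-case memory is $\Omega(nd^r)$ and its worst-case work is $\Omega(nd^{2r})$, each for infinitely many $n$. The implied constants depend only on $r$.*

*Proof.* Apply Theorem 4.1 with $q=\lfloor d/2\rfloor$ and Theorem 4.5 with $q=\lfloor d/8\rfloor$, and let $c$ grow. ∎

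Both bounds match Proposition 2.6. For every fixed radius, no tuple network therefore improves on the 2-WL convolution by more than a constant factor in the worst case.

## 5 The Cost of the Full WL Test

The $k$-WL test is itself a tuple network of order $k$, with memory $O(n^k)$ and work $O(n^{k+1})$. We show that graphs of maximum degree 3 already require almost this much.

**Theorem 5.1.** *Fix $k\ge2$. For infinitely many $n$, there are graphs of maximum degree 3 with $n$ vertices that $k$-WL distinguishes, but for which every distinguishing tuple network has memory $\Omega((n/\log n)^k)$ and work $\Omega((n/\log n)^{k+1})$ on one of the two graphs.*

*Proof.* Let $Y$ be a connected graph of maximum degree at most 3 and treewidth exactly $k$. Such a graph exists because walls have unbounded treewidth and deleting an edge lowers the treewidth by at most one.

Replace every edge $zz'$ as follows. Join $z$ to a new vertex $y$ by a path of length 3 on which all windows are $S_z$. Join $z'$ to a new vertex $y'$ in the same way, using $S_{z'}$. Then join $y$ and $y'$ by two paths. The interior vertices of the first have the windows

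$$U_0,\ U_0,\ U_0\cup U_1,\ U_1,\ U_1,\ U_1\cup U_2,\ \dots,\ U_{m-1}\cup U_m,\ U_m,\ U_m .$$

The second uses the sets $U'_l$ in the same way. The resulting graph $X$ is an $m$-expansion of $Y$ with windows of size $m$ or $m+1$. It arises from $Y$ by subdividing and duplicating edges, so its treewidth is at most $k$.

Let $G,H$ be the inflated pair with $q=2$ and $c=1$. By Lemma 3.2 and Proposition 2.1, $k$-WL distinguishes them.

To bound their degree, consider the quantity (1) for a vertex of $X$ and one of its neighbors. It equals 2 if the neighbor has degree 3 or a larger window, and 1 otherwise. These two cases never occur together. A vertex of degree 3 has no such neighbor, and every other vertex has at most one. Hence $G$ and $H$ have maximum degree 3.

Finally, $n=\Theta(m2^m)$, so $2^m=\Theta(n/\log n)$. Lemma 4.4 gives memory at least $2^{km-1}$ and work at least $2^{(k+1)m}$. ∎

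A common way to save tuples is to break symmetry by sampling a few anchor vertices. One anchor makes connectivity easy. For the full WL test, however, $n^{o(1)}$ anchors do not change the exponent.

**Proposition 5.2.** *Fix $k\ge2$. For all $j,m\ge1$, there are graphs $G,H$ of maximum degree 3 with $n=\Theta(jm2^m)$ vertices that $k$-WL distinguishes and that have the following property. Choose $j$ vertices independently and uniformly, mark them $1,\dots,j$, and let views report the marks. If a tuple network has memory below $2^{km-1}$ on both graphs for every such choice, then its output has the same distribution on $G$ and on $H$.*

*Proof.* Subdivide one edge of the graph $Y$ above twice. Link $2j+1$ copies of the result into a chain by single edges between the new vertices. The chain has maximum degree 3 and treewidth $k$. Construct $X$, $G$ and $H$ from it as in Theorem 5.1.

Condition on the vertices $x_1,\dots,x_j\in V_X$ over which the marks lie. This sequence has the same distribution for both graphs. Every window contains coordinates of at most two vertices of the chain. Some copy $Y'$ therefore has no coordinate in any $S_{x_l}$.

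Build the refuge for the memory bound of Lemma 4.4 from a haven of $Y'$, counting only coordinates in $V_{Y'}\times[m]$. Fix $\varphi_0$ with defect in $\beta(\emptyset)$. The map $\theta_{\varphi_0}$ is a bijection between the fibers over each $x_l$, and we use it to couple the marks in $G$ and $H$.

Translations of the coordinates of $Y'$ fix all marked vertices. Thus all non-$\mathtt{nil}$ features are on light tuples, and both conditions of Theorem 3.5 hold as before. Moreover, the paths that establish (R1) avoid $x_1,\dots,x_j$, because each of their windows contains a coordinate of $Y'$.

The induction in Theorem 3.5 can therefore be restricted to those $\varphi$ that agree with $\varphi_0$ on all edges at $x_1,\dots,x_j$. For these, $\theta_\varphi$ preserves the marks, so the views still agree. Hence the coupled outputs are equal. ∎

## 6 Conclusion

We showed that restricting 2-WL to a neighborhood radius is a worst-case optimal sparsification. For a fixed radius, no equivariant selection of tuples achieves the same DP with asymptotically less memory or work. Without a radius bound, neither adaptivity nor higher order saves more than a polylogarithmic factor over the full WL test, even at degree 3.

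Two questions remain open. First, for fixed $d$ and growing $r$, our memory bound grows like $\lfloor d/2\rfloor^r$, while balls can grow like $(d-1)^r$. We do not know the correct base. Second, our bounds concern features attached to tuples of input vertices. They do not cover networks that give every vertex a random identifier, or that merge vertices into new ones. Merging can undo our inflation, so a lower bound for equivariant graph coarsening would need a different construction.

## A Proof of Proposition 2.3

Define colors on the pairs at distance at most $r$. Let $\chi_0(uv)$ record whether $uv$ is a loop, an edge or neither, and put

$$\chi_{t+1}(uv)=\Big(\chi_t(uv),\ \big\{\!\!\big\{\{\!\{\chi_t(uw),\chi_t(wv)\}\!\}\mid w\in B_r(u)\cap B_r(v)\big\}\!\!\big\}\Big).$$

For $1\le j\le r$, the color $\chi_{j-1}(uv)$ determines $A^j(u,v)$. This follows inductively from $2A^{j+1}=AA^j+A^jA$, in which only vertices $w\in B_r(u)\cap B_r(v)$ contribute to the entry $(u,v)$. Consequently, $\chi_r(uv)$ determines $\sum_w(A^r(u,v)A^r(v,w)A^r(w,u))^p$. The multisets of $\chi_r$-colors of $G$ and $H$ therefore differ.

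We now realize these colors with the logistic function $\sigma=\sigma_\Gamma$. The use of analytic activations to separate multisets follows [1]. We claim that layer $t+1$ can map the finitely many $\chi_t$-colors of $G$ and $H$ to linearly independent vectors.

For $t=0$, take $W_{\mathrm F}=0$ and let $W_{\mathrm L}$ append a zero coordinate. The three outputs $(\sigma(1),\tfrac12,\tfrac12)$, $(\tfrac12,\sigma(1),\tfrac12)$ and $(\tfrac12,\tfrac12,\tfrac12)$ are independent.

Suppose the claim holds for $t$. Then a column of a weight matrix can realize any real function of the color $\kappa$. Let every column of $W_{\mathrm F}$ realize the constant 1, and let every column of $W_\Gamma$ realize one function $f$. Let column $l$ of $W_{\mathrm L}$ realize $g(\kappa)+\tau_l$, for a function $g$ and distinct constants $\tau_l$. Output coordinate $l$ is then $\sigma(y+\tau_l)$, where

$$y=g(\chi_t(uv))+\sum_{w\in B_r(u)\cap B_r(v)}\sigma\big(f(\chi_t(uw))+f(\chi_t(wv))\big).$$

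With $\zeta_\kappa=e^{f(\kappa)}$, a summand has the form $\zeta_\kappa\zeta_{\kappa'}/(1+\zeta_\kappa\zeta_{\kappa'})$. For different unordered pairs of colors, these rational functions have different quadratic terms at zero, so they are linearly independent. A generic $f$ therefore gives different sums to the finitely many different multisets that occur. Choosing the values of $g$ far apart makes $y$ an injective function of $\chi_{t+1}(uv)$.

Use as many output coordinates as there are new colors. The matrix with entries

$$\sigma(y+\tau_l)=\frac{e^{\tau_l}}{e^{\tau_l}+e^{-y}}$$

is a Cauchy matrix with rescaled columns, and hence nonsingular. This proves the claim.

After $r+1$ layers, mean pooling thus determines the relative frequencies of the $\chi_r$-colors. Both graphs have the same number of loops, so equal relative frequencies would imply equal multisets. The pooled outputs therefore differ. ∎

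## References

[1] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[2] M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems* 60, 2017.

[3] A. Blass, Y. Gurevich, S. Shelah. Choiceless polynomial time. *Annals of Pure and Applied Logic* 100, 1999.

[4] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[5] C. Damke, V. Melnikov, E. Hüllermeier. A novel higher-order Weisfeiler-Lehman graph convolution. arXiv:2007.00346, 2020.

[6] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.

[7] A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.

[8] H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

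[9] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory* 64, 2010.

[10] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[11] C. Morris, G. Rattan, P. Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. *NeurIPS*, 2020.

[12] C. Morris, G. Rattan, S. Kiefer, S. Ravanbakhsh. SpeqNets: Sparsity-aware permutation-equivariant graph networks. *ICML*, 2022.

[13] OpenAI. Parity lifts and bounded-treewidth witnesses for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.

[14] C. E. Praeger, M.-Y. Xu. A characterization of a class of symmetric graphs of twice prime valency. *European Journal of Combinatorics* 10, 1989.

[15] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

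[16] P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58, 1993.

[17] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[18] B. Zhang, S. Luo, L. Wang, D. He. Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*, 2023.

[19] L. Zhao, L. Härtel, N. Shah, L. Akoglu. A practical, progressively-expressive GNN. *NeurIPS*, 2022.

[20] J. Zhou, J. Feng, X. Wang, M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. *NeurIPS*, 2023.
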